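# Testing equality of spectral densities of dependent time series: minimax exponents under α-, ρ- and β-mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small a difference between the spectral densities of two dependent time series can be detected. Each series separately has summable cumulants of all orders and a spectral density of Sobolev smoothness $s\ge1$. The pair is stationary and mixing at rate $t^{-\kappa}$, where $0<\kappa<1/2$. We show that the minimax $L_2$ separation rate is $n^{-s(1+\lambda)/(2s+1)+o(1)}$. Under β-mixing, $\lambda=1/(4s+1)$, which gives the classical rate. Under ρ-mixing, $\lambda$ is the minimum of this number and $\kappa$. Under α-mixing, it is the minimum of this number and $\kappa(1+\kappa)/(1+2\kappa)$. For small $\kappa$ the three conditions therefore lead to three different exponents. The lower bounds hold even if each series is Gaussian and power is required only against independent series.

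## 1. Introduction and motivation

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$ be simultaneous recordings of two stationary processes, and consider the hypothesis that their spectral densities agree. The tests of Coates and Diggle [5] and Diggle and Fisher [10] were designed for independent series. Eichler [11], Dette and Paparoditis [9] and Jentsch and Pauly [16] developed $L_2$-type tests that allow dependence between them.

With bandwidth $h$, the randomization tests in [16] detect local alternatives of order $h^{-1/4}n^{-1/2}$. Balancing this against a smoothing bias $h^s$ gives $n^{-2s/(4s+1)}$, the classical minimax rate of Ingster [15]. Nadin, Krivobokova and Enikeeva [18] attain this rate for two independent Gaussian series.

For nonlinear processes, the theory in [16] needs summable *joint* cumulants, and its authors ask how far this can be relaxed. We consider that question for all tests at once. We keep a cumulant condition for each series, but assume only that the pair is mixing. Each spectral density can then be estimated as accurately as before, so one might expect the testing problem to be unchanged as well.

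It does change. For $s\ge1$ and mixing coefficients at most $t^{-\kappa}$, $0<\kappa<1/2$, the minimax rate is $n^{-e+o(1)}$, with $e$ as follows.

| Condition on the pair | Exponent $e$ |
|---|---|
| β-mixing | $\dfrac{2s}{4s+1}$ |
| ρ-mixing | $\min\Big\{\dfrac{2s}{4s+1},\ \dfrac{s(1+\kappa)}{2s+1}\Big\}$ |
| α-mixing | $\min\Big\{\dfrac{2s}{4s+1},\ \dfrac{s}{2s+1}\Big(1+\dfrac{\kappa(1+\kappa)}{1+2\kappa}\Big)\Big\}$ |

Thus the classical exponent survives very slow mixing: $\alpha(t)\le t^{-1/4}$ suffices for every $s\ge1$. Below an explicit threshold it is lost, and no choice of statistic or resampling scheme restores it. A test that is valid over the class suffers this loss even when the two series are in fact independent.

Dehling [7] showed that approximation by independent variables can fail for strongly mixing vectors in infinite dimension. Our results give a statistical cost of this distinction for a bivariate series, where the growing dimension is the number of lags compared. A different form of dependence between samples, hidden pairing, is studied in [19]. There the rate in kernel mean distance remains parametric. We are not aware of earlier results giving the last two rows of the table.

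Section 2 contains the assumptions and a test attaining the exponents. Section 3 shows that they cannot be improved. Section 4 lists what remains open, and Section 5 contains the proofs.

### 1.1. Notation and formulation of the problem

Let $(X_t,Y_t)_{t\in\mathbb Z}$ be a centered, strictly stationary process in $\mathbb R^2$. This is the case $p=1$, $q=2$ of [16]. Write $\gamma_X,\gamma_Y$ for the autocovariances and $f_X,f_Y$ for the spectral densities. We test
$$H_0:\ f_X=f_Y\qquad\text{against}\qquad H_1(r):\ \|f_X-f_Y\|_{L_2[-\pi,\pi]}\ge r .$$

For two σ-fields, $\alpha$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over events from the respective fields. Similarly, $\rho$ is the maximal correlation of square integrable variables, and $\beta$ is the total variation distance between the joint law and the product law. We write $\alpha(t),\rho(t),\beta(t)$ for these coefficients between $\sigma(X_u,Y_u:u\le0)$ and $\sigma(X_u,Y_u:u\ge t)$. The letter $\mu$ stands for any one of the three.

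Euclidean and Frobenius norms are denoted by $|\cdot|$, the operator norm by $|\cdot|_{\rm op}$, and $L^r(P)$ norms by $\|\cdot\|_r$. Intervals of time are sets of integers.

## 2. The test

### 2.1. Assumptions

Fix $s\ge1$, $\kappa\in(0,1/2)$ and positive constants $R_2,R_3,\dots$

**Assumption 2.1 (each series).** For $V=X$ and for $V=Y$, all moments exist and
$$\sum_{k\in\mathbb Z}(1+|k|)^{2s}\gamma_V(k)^2\le R_2^2,\qquad \sum_{u_1,\dots,u_{j-1}}|\operatorname{cum}(V_0,V_{u_1},\dots,V_{u_{j-1}})|\le R_j\quad(j\ge3).$$

**Assumption 2.2 (the pair).** $\mu(t)\le t^{-\kappa}$ for all $t\ge1$.

Let $\mathcal P_\mu$ be the class of laws satisfying both assumptions. Put
$$\lambda_\beta=\frac1{4s+1},\qquad \lambda_\rho=\min\{\lambda_\beta,\kappa\},\qquad \lambda_\alpha=\min\Big\{\lambda_\beta,\frac{\kappa(1+\kappa)}{1+2\kappa}\Big\},\qquad e_\mu=\frac{s(1+\lambda_\mu)}{2s+1}.$$

### 2.2. Asymptotic results for $T_n$

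Let $m$ be the largest power of two not exceeding $n/5$, and let $M=\lceil n^{(1+\lambda_\mu)/(2s+1)}\rceil$. For an interval $I$ of length $m$, put
$$D(I)=\Big(\frac1m\sum_{t\in I}(X_tX_{t+k}-Y_tY_{t+k})\Big)_{0\le k<M}.$$
The statistic is
$$T_n=\big\langle D((0,m]),\,D((3m,4m])\big\rangle .$$
It is a split-sample $L_2$ statistic with bandwidth $1/M$. Sample splitting is a standard device for quadratic functionals; see Bickel and Ritov [1].

**Theorem 2.1 (Size and power).** *Let $\mu\in\{\alpha,\rho,\beta\}$ and $\delta>0$, and let $\varphi_n=\mathbf 1\{T_n>n^{-2e_\mu+\delta}\}$. Uniformly over $\mathcal P_\mu$, we have $E\varphi_n\to0$ under $H_0$ and $E\varphi_n\to1$ under $H_1(n^{-e_\mu+\delta})$.*

For α- and ρ-mixing, the proof uses Assumption 2.2 at many cuts inside both stretches, as well as across the gap between them.

## 3. The limits of all tests

**Theorem 3.1 (Least favourable processes).** *Let $\mu\in\{\alpha,\rho,\beta\}$ and $\delta>0$. For large $n$ there are finitely supported priors $\Pi_{0,n},\Pi_{1,n}$ on $\mathcal P_\mu$ with the following properties.*

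1. *In both supports, $X$ and $Y$ are each Gaussian, the pair is finitely dependent, and $\sup_t t^\kappa\mu(t)\to0$ uniformly.*
2. *In the support of $\Pi_{0,n}$, the series are uncorrelated and $H_0$ holds.*
3. *In the support of $\Pi_{1,n}$, the series are independent and $H_1(n^{-e_\mu-\delta})$ holds.*
4. *The total variation distance between the two mixture laws of $(X_t,Y_t)_{1\le t\le n}$ tends to zero.*

By item 4, the average power of any test under $\Pi_{1,n}$ is at most its maximal size plus $o(1)$. Together with Theorem 2.1, this gives the main result.

**Corollary 3.1 (Minimax exponents).** *Over $\mathcal P_\mu$, the risk*
$$\inf_\varphi\Big\{\sup_{H_0}E\varphi+\sup_{H_1(n^{-e})}E(1-\varphi)\Big\}$$
*tends to $0$ if $e<e_\mu$ and to $1$ if $e>e_\mu$.*

Asymptotic exactness in [16] refers to one fixed process at a time. This weaker notion of level does not avoid the lower bound.

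**Corollary 3.2 (Pointwise level).** *Let $e>e_\mu$. Suppose that tests $\varphi_n$ have power tending to one uniformly over the laws in $\mathcal P_\mu$ satisfying $H_1(n^{-e})$. Then there is a single law in $\mathcal P_\mu$ satisfying $H_0$ under which $\limsup_nE\varphi_n=1$.*

**Example 3.1 (The case $s=1$).** The classical exponent is $2/5$. It is attained under ρ-mixing exactly when $\kappa\ge1/5$, and under α-mixing exactly when $\kappa\ge(\sqrt{29}-3)/10$. For $\kappa=1/10$ we have $e_\beta=2/5$, $e_\rho=11/30$ and $e_\alpha=131/360$.

**Remark 3.1 (Origin of the exponents).** Draw a common spectrum at random in $M$ frequency bands. The band energies of two independent series then acquire a positive correlation, say $v$. We couple the series so as to cancel it, after which the data look as if two spectra had been drawn independently. Independent signals about a common parameter are studied by Gutmann et al. [12] and He, Sandomirskiy and Tamuz [13]. Here the coupling must also be stationary and mixing. Its maximal correlation between past and future is at most about $v$, which leads to $v=n^{-\kappa}$.

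Under α-mixing, a larger $v$ can be offset on average by rare, stronger couplings of the opposite sign between intervals of length $n/K$. With high probability none of them occurs in the sample. The constraints become $v\lesssim(K/n)^\kappa$ and $v^2K\lesssim n^{-\kappa}$. Optimizing over $K$ gives $\kappa(1+\kappa)/(1+2\kappa)$.

## 4. Final remarks and outlook

Each null process in Theorem 3.1 satisfies the joint cumulant condition of [16], but with constants depending on $n$. There is therefore no conflict with the limit theorems in that paper.

We have determined exponents, and have not determined possible subpolynomial factors. The test uses $s$ and $\kappa$, and we do not treat adaptation or $s<1$. The restriction $\kappa<1/2$ covers both phase transitions. For faster mixing, Theorem 2.1 still gives the classical exponent as an upper bound on the rate.

## 5. Proofs

Write $x\prec y$, or $x=O_\prec(y)$, if $|x|\le C_\epsilon n^\epsilon y$ for every $\epsilon>0$. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$. All bounds are uniform over the laws and indices considered. We use four standard facts.

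**(F1)** For independent pairs $(A_i,B_i)$, the coefficients $\alpha$ and $\beta$ between $(A_i)_i$ and $(B_i)_i$ are at most the sums of the individual ones. The coefficient $\rho$ is the supremum of the individual $\rho_i$; see [2, Section 5]. Moreover, the Hoeffding decompositions of $F((A_i)_i)$ and $G((B_i)_i)$ satisfy
$$\operatorname{Cov}(F,G)=\sum_{S\ne\emptyset}EF_SG_S,\qquad |EF_SG_S|\le\|F_S\|_2\|G_S\|_2\prod_{i\in S}\rho_i,$$
because the conditional expectation operator is a tensor product.

**(F2)** For Hilbert space valued $U,V$ and $r>2$,
$$|E\langle U,V\rangle-\langle EU,EV\rangle|\le C\alpha(\sigma(U),\sigma(V))^{1-2/r}\|U\|_r\|V\|_r$$
with a universal constant $C$; see Dehling and Philipp [8].

**(F3)** Martingale differences in a Euclidean space satisfy $E|\sum Z_j|\le CE(\sum|Z_j|^2)^{1/2}$, with $C$ universal. This follows from Davis's inequality [6] by taking inner products with an independent Gaussian vector.

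**(F4)** Under a density $e^{-H}$ with $\nabla^2H\ge c\,\mathrm{Id}$, we have $\operatorname{Var}F\le c^{-1}E|\nabla F|^2$; see Brascamp and Lieb [3].

### 5.1. Proofs of Section 2

For an interval $I$ of length $\ell$, let
$$\xi_I=\ell^{-1/2}\sum_{t\in I}\big(X_tX_{t+k}-\gamma_X(k)\big)_{0\le k<M}.$$

**Lemma 5.1.** *Suppose Assumption 2.1 holds and $M^2\le C\ell$. Then $\operatorname{Cov}\xi_I\le C\,\mathrm{Id}$ and $\|\xi_I\|_r\le C_r\sqrt M$ for every $r$. If $I,I'$ have length $\ell$ and distance at least $\ell$, then $\|\langle\xi_I,\xi_{I'}\rangle\|_r\le C_r\sqrt M$.*

*Proof.* The cumulant of $h$ products $X_{t_i}X_{t_i+k_i}$ is a sum over indecomposable partitions [4, Theorem 2.3.2]. Fix $t_1$, and order the blocks of a partition so that each meets a product already reached. Going from the last block to the first, sum over the times first reached by that block. Each sum is bounded by Assumption 2.1. Hence any joint cumulant of $h\ge2$ coordinates of $\xi_I,\xi_{I'}$ is $O(\ell^{1-h/2})$. This gives the bound on $\|\xi_I\|_r$.

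For $h=2$, writing $u=t'-t$,
$$\operatorname{Cov}(\xi_{I,k},\xi_{I',l})=\frac1\ell\sum_{t\in I,\,t'\in I'}\big\{\gamma(u)\gamma(u+l-k)+\gamma(u+l)\gamma(u-k)+\operatorname{cum}(X_0,X_k,X_u,X_{u+l})\big\}.$$
This matrix has bounded absolute row and column sums, also when $I=I'$. For separated intervals its trace is $O(M\ell^{-2s}+1)=O(1)$.

For even $r$, expand $E\langle\xi_I,\xi_{I'}\rangle^r$ over partitions of its $2r$ factors. Within each block, sum out the lag indices that occur twice. Every remaining index occurs in exactly two blocks. By repeated use of Cauchy–Schwarz, the contribution of the partition is at most the product of the Frobenius norms of the resulting arrays.

For a block of size $h=2$ this norm is $O(\sqrt M)$. For $h\ge3$ it is at most $CM^{h/2}\ell^{1-h/2}\le CM^{2-h/2}\le CM^{h/4}$. The product is therefore $O(M^{r/2})$. ∎

Put $d(k)=\gamma_X(k)-\gamma_Y(k)$ and
$$\zeta(I)=(mM)^{-1/2}\sum_{t\in I}\big(X_tX_{t+k}-Y_tY_{t+k}-d(k)\big)_{0\le k<M}.$$
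Let $Q=\langle\zeta((0,m]),\zeta((3m,4m])\rangle$.

**Lemma 5.2.** *For $\mu\in\{\alpha,\rho\}$, we have $E|Q|\prec n^{-\lambda_\mu}$ over $\mathcal P_\mu$.*

*Proof.* Decreasing $\kappa$ enlarges the class. We may thus assume that $\lambda=\lambda_\mu$ equals $\kappa(1+\kappa)/(1+2\kappa)$ or $\kappa$, respectively. Note that $n^\lambda\le\sqrt M$ and $M\le2n^{2/5}$.

Let $a,b\le\sqrt M$ be powers of two. Divide the first stretch into $a$ equal cells and the second into $b$ equal cells. Let $U$ and $V$ be the matrices whose columns are the values of $\zeta$ on these cells. Put $G(a,b)=U^\top V$, so that $Q=G(1,1)$.

Lemma 5.1 applies to the cells. In the Gram matrix of their vectors $\xi_I$, the tridiagonal part has operator norm at most $3\max|\xi_I|^2$. The rest has Frobenius norm $O(a\sqrt M)=O(M)$ in every $L^r$. The same holds for $Y$. Consequently, for every $r$ and every column $V_j$ of $V$,
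$$\big\||U|_{\rm op}\big\|_r\prec a^{-1/2},\qquad \|V_j\|_r\prec b^{-1/2},\qquad EUU^\top\le CM^{-1}\mathrm{Id}. \tag{5.1}$$
These bounds also hold with the stretches interchanged.

*The finest partition.* For $a=b=K$ we have $|UU^\top|\le\sqrt K|U|_{\rm op}^2$. Apply (F2) to $UU^\top$ and $VV^\top$, using $\alpha\le\rho$ if necessary. This gives
$$E|G(K,K)|^2=E\langle UU^\top,VV^\top\rangle\prec M^{-1}+n^{-\kappa}/K. \tag{5.2}$$

*Merging cells.* We use a martingale approximation, as for the mixingales of McLeish [17]. Let $b'$ divide $b$. Then $G(a,b')=\sum_{j\le b}Z_j$, where $Z_j$ has $U^\top V_j$ in the column of the coarse cell containing cell $j$, and zeros elsewhere.

Let $\mathcal F_j$ be generated by the process up to time $3m+jm/b+M$, and put $\bar Z_j=E(Z_j\mid\mathcal F_{j-2})$. The variables $Z_j-\bar Z_j$ are martingale differences along even $j$ and along odd $j$. The matrix $U$ is $\mathcal F_{j-2}$-measurable, and $V_j$ is separated from this field by at least $m/(2b)$.

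In the α-case, write $E|\bar Z_j|=E\langle Uy,V_j\rangle$ with an $\mathcal F_{j-2}$-measurable unit vector $y$. By (F2) and (5.1), this is $O_\prec((b/n)^\kappa(ab)^{-1/2})$. Since $\sum|Z_j|^2=|G(a,b)|^2$, (F3) gives
$$\|G(a,b')\|_1\le C\|G(a,b)\|_1+O_\prec\big((b/n)^\kappa(b/a)^{1/2}\big). \tag{5.3}$$

In the ρ-case, $\|E(V_j\mid\mathcal F_{j-2})\|_2\le C(b/n)^\kappa b^{-1/2}$. For each $\epsilon>0$, the event $|U|_{\rm op}>n^\epsilon a^{-1/2}$ has negligible probability. Thus $\|\bar Z_j\|_2\prec(b/n)^\kappa(ab)^{-1/2}$. Each of the $b'$ coarse columns receives $b/b'$ such terms, so
$$\|G(a,b')\|_2\le C\|G(a,b)\|_2+O_\prec\big((b/n)^\kappa a^{-1/2}(b/b')^{1/2}\big). \tag{5.4}$$
Reversing time gives the corresponding inequalities for merging rows.

*Iteration.* Fix $\epsilon>0$. Choose powers of two $K=K_0\ge\dots\ge K_h=1$ with $K_i/K_{i+1}\le2n^\epsilon$ and $h$ bounded in terms of $\epsilon$. Pass from $(K_i,K_i)$ to $(K_i,K_{i+1})$ and then to $(K_{i+1},K_{i+1})$. The factor $C$ occurs only boundedly often. Since $\epsilon$ is arbitrary,
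$$E|Q|\prec M^{-1/2}+(n^{-\kappa}/K)^{1/2}+\begin{cases}(K/n)^\kappa,&\mu=\alpha,\\ n^{-\kappa},&\mu=\rho.\end{cases}$$
The second line uses $\kappa<1/2$. Take $K$ to be the largest power of two not exceeding $n^{\kappa/(1+2\kappa)}$ or $n^\kappa$, respectively. Then $K\le n^\lambda\le\sqrt M$, and every term is $O(n^{-\lambda})$. ∎

**Proof of Theorem 2.1.** Under β-mixing, comparison with independent stretches and Lemma 5.1 give
$$P(|Q|>xM^{-1/2})\le Cx^{-2}+\beta(m).$$
Together with Lemma 5.2, this shows that $(M/m)Q=o_P(n^{-2e_\mu+\delta})$ uniformly in all three cases.

With $d_M=(d(k))_{0\le k<M}$, Lemma 5.1 gives
$$T_n=|d_M|^2+O_P(|d_M|n^{-1/2})+(M/m)Q .$$
Under $H_0$ we have $d_M=0$. Under the stated alternative, Parseval's identity gives
$$|d_M|^2\ge\pi\|f_X-f_Y\|_{L_2}^2-CM^{-2s}\ge n^{-2e_\mu+2\delta}$$
for large $n$. Since $e_\mu<1/2$, both assertions follow. ∎

### 5.2. Proofs of Section 3

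It suffices to prove Theorem 3.1 for $\delta<1/10$. From now on let $\lambda=\lambda_\mu$ and
$$M=\lceil n^{(1+\lambda+\delta)/(2s+1)}\rceil,\qquad \tau=M^{-s},\qquad v=\tau^2n/M\asymp n^{-\lambda-\delta}.$$
For large $n$ we have $M\le\sqrt n$, and $\tau\gg n^{-e_\mu-\delta}$.

For $0\le j<M$, the filter of *band* $j$ is
$$\psi_j(u)=M^{-1}\{\cos(2\pi ju/M)+\sin(2\pi ju/M)\}\mathbf 1\{0\le u<M\}.$$
Let $\Psi_j$ be convolution with $\psi_j$, let $\hat\psi_j$ be its transfer function, and put $\psi_{j,u}=\psi_j(\cdot-u)$. The vectors $\sqrt M\psi_j$ form an orthonormal basis of $\mathbb R^M$, so
$$|\psi_j|^2=1/M,\qquad\sum_j|\hat\psi_j|^2=1,\qquad\sum_j\Psi_j\Psi_j^*=\mathrm{Id}. \tag{5.5}$$

Fix a band and an interval $I$ with $M\le|I|\le4n$. Put
$$I^+=I+[0,M),\qquad C_I=\sum_{u\in I}\psi_{j,u}\psi_{j,u}^\top,\qquad\sigma^2=\tau^2|I|/M.$$
On $\mathbb R^{I^+}$ with the standard normal law, let $\Lambda_I$ be the relative density of $N(0,\mathrm{Id}+\tau C_I)$. Let $q_I(x)=\frac\tau2(x^\top C_Ix-\operatorname{tr}C_I)$.

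**Lemma 5.3.** *There is a smooth, even, centered function $g_I$ such that:*

- $|g_I|+|\nabla g_I|+|\nabla^2g_I|_{\rm op}\prec\sigma$ *everywhere;*
- $\|g_I-(\Lambda_I-1)\|_2$ *is negligible;*
- $|g_I-q_I|\prec\sigma^2$ *outside an event of negligible probability, and hence also in $L^2$.*

*Proof.* We have $C_I\le\mathrm{Id}$, $\operatorname{tr}C_I=|I|/M$ and $\tau\le\sigma$. With $D=\mathrm{Id}-(\mathrm{Id}+\tau C_I)^{-1}$,
$$z:=\log\Lambda_I=\tfrac12x^\top Dx-\tfrac12\log\det(\mathrm{Id}+\tau C_I).$$
Here $|D|\le\sigma$, $|D-\tau C_I|\le\sigma^2$ and $Ez=O(\sigma^2)$. Put $a=\sigma\log^2n$. Gaussian quadratic forms have exponential tails, so $|z|\le a$ and $|z-q_I|\le\sigma^2\log^2n$ outside an event of negligible probability.

Choose a smooth $\Theta$ that equals $e^z-1$ on $[-a,a]$, vanishes outside $[-2a,2a]$, and satisfies $|\Theta^{(i)}|\le Ca^{1-i}$ for $i=0,1,2$. Set $g_I=\Theta(z)-E\Theta(z)$. The last two assertions follow because $E\Lambda_I=1$ and $E\Lambda_I^4=O(1)$. The first follows from $|D|_{\rm op}\le\tau$ and the bound
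$$|\nabla z|^2\le\tau x^\top Dx\le\sigma^2+4\tau a\qquad\text{on }\{|z|\le2a\}.\qquad∎$$

A *link of strength $c$* between two such intervals $I,I'$ of equal length is a pair $(x,y)$ with density
$$1+c\,g_I(x)g_{I'}(y)$$
relative to the standard normal law. We use links only when $|c|\sigma^2$ is polynomially small. The density is then positive, and both marginals are exactly standard normal. The density minus one, the maximal correlation, and the operator norm of the Hessian of the log density are all $O_\prec(|c|\sigma^2)$.

The next lemma is an elementary covariance bound in the spirit of Helffer and Sjöstrand [14].

**Lemma 5.4.** *Suppose a random vector has smooth density $e^{-H}$ with $|\nabla^2H-\mathrm{Id}|_{\rm op}\le\chi<1$. Then its projections on two orthogonal subspaces have maximal correlation at most $\chi/(1-\chi)$.*

*Proof.* We may take the subspaces complementary, with coordinates $x,y$. For bounded $F(y)$,
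$$\nabla_xE(F\mid x)=-\operatorname{Cov}(F,\nabla_xH\mid x).$$
Apply (F4), conditionally on $x$, to directional derivatives of $H$ in $x$. This gives $|\nabla_xE(F\mid x)|^2\le\chi^2(1-\chi)^{-1}\operatorname{Var}(F\mid x)$. A second application gives $\operatorname{Var}E(F\mid x)\le\chi^2(1-\chi)^{-2}\operatorname{Var}F$. ∎

**Proof of Theorem 3.1.**

*Step 1: The marginal laws and the alternative.* Let $N=\lceil10/\delta\rceil$. For $\theta\in\{0,1\}^M$ put $X=S+A+Z$, where
$$S=W+\sqrt\tau\sum_j\theta_j\Psi_j^2\tilde e_j,\qquad A=\sum_j\Psi_je_j,\qquad Z=W^\circ+\sum_j\Psi_jz_j .$$
All inputs are independent Gaussian white noises. The $z_j$ have variance $N$, and the others have variance one. Define $Y=S'+A'+Z'$ in the same way from primed inputs and $\theta'$.

By (5.5), the spectral density of $X$ satisfies
$$2\pi f_\theta=N+3+\tau\sum_j\theta_j|\hat\psi_j|^4 .$$
The last term has degree less than $2M$ and lies in $[0,\tau]$, so its Sobolev norm is bounded. Multiplying both series by a fixed small constant ensures Assumption 2.1. We suppress this constant.

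For the alternative, take the series independent and $\theta,\theta'$ independent and uniform. Put $\Delta=\theta-\theta'$. At $\omega=2\pi l/M$ with $0<l<M/2$,
$$2\pi(f_\theta-f_{\theta'})(\omega)=\tau(\Delta_l+\Delta_{M-l})/4 .$$
For a trigonometric polynomial of degree less than $2M$, the mean square on this grid is at most four times its mean square on the circle. By the law of large numbers, $\|f_\theta-f_{\theta'}\|_{L_2}\ge c\tau$ with probability tending to one. Conditioning on this event defines $\Pi_{1,n}$. It changes the mixture by $o(1)$, so we ignore the conditioning below.

The pair $(S,S')$ is $2M$-dependent, with covariance between $\mathrm{Id}$ and $(1+\tau)\mathrm{Id}$. Lemma 5.4 gives $\rho(1)\le C\tau$. The covariance block between past and future has Frobenius norm $O(\tau\sqrt M)$. The Gaussian entropy formula and Pinsker's inequality therefore give $\beta(1)\le C\tau\sqrt M$. Since $\kappa+1/2<s$, this component satisfies $\sup_tt^\kappa\mu(t)\to0$. Under the alternative the other components are white noise, which proves item 1 for $\Pi_{1,n}$.

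Under $\Pi_{0,n}$ we take $\theta'=\theta$ uniform. The three pairs $(S,S')$, $(A,A')$ and $(Z,Z')$ remain independent of each other. Only the couplings within the last two pairs will change.

*Step 2: The case $\lambda=\lambda_\beta$.* Fix a band. For a set $E$ of times, let $P_E$ be the law of
$$\Psi_je_j+\sqrt\tau\,\Psi_j^2(\tilde e_j\mathbf 1_E)$$
on $[1,n]$. It depends only on $E\cap O$, where $O=[3-2M,n]$. Put $P_0=P_\emptyset$, $P_1=P_O$ and $\bar P=(P_0+P_1)/2$.

Under the alternative mixture, the band contributes a pair with law $\bar P^{\otimes2}$. With a common $\theta$ and independent series, it contributes
$$\tfrac12(P_0^{\otimes2}+P_1^{\otimes2})=\bar P^{\otimes2}+\tfrac14(P_1-P_0)^{\otimes2}. \tag{5.6}$$
Lemma 5.3 gives $\chi^2(P_1,P_0)\le\|\Lambda_O-1\|_2^2\prec v$. The χ²-divergence of (5.6) from $\bar P^{\otimes2}$ is therefore $O_\prec(v^2)$. The bands are independent, and $Mv^2$ is polynomially small when $\lambda=\lambda_\beta$. This proves the theorem in that case. From now on $\lambda<\lambda_\beta$.

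*Step 3: Long links.* Let $\mathcal J=\{j:\theta_j=0\}$. Independently in each band $j\in\mathcal J$, proceed as follows.

Each integer is a candidate with probability $1/n$ and carries a fair coin. Call these independent variables the *marks*. Retain a candidate if there is no other within distance $10n$. An integer is retained with probability $p_0\asymp1/n$. Put $c_0=1/(2np_0)$.

At a retained point $a$, the coin selects one of the blocks
$$B=[a,a+2n)\ \text{ with }c_B=c_0,\qquad\qquad B=[a,a+4n)\ \text{ with }c_B=-c_0 .$$
On $B^+$, let $(e_j,e_j')$ be a link of strength $c_B$ between $B$ and $B$. Given the marks, different links are independent, and all other coordinates are independent standard normal.

The pair $(A,A')$ is stationary and $50n$-dependent, and its marginal laws are unchanged. The series remain uncorrelated because $g_B$ is even.

At most one block per band meets $O$. Up to negligible total variation, a band in $\mathcal J$ therefore contributes the law
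$$P_0^{\otimes2}+\frac{p_0}2\sum_Bc_B(P_{B\cap O}-P_0)^{\otimes2},$$
where the sum runs over all possible blocks. Each proper initial or final segment of $O$ occurs as $B\cap O$ once for each block length, so these terms cancel. The set $O$ itself occurs $2n$ more times for the longer blocks. The law is thus
$$P_0^{\otimes2}-\tfrac12(P_1-P_0)^{\otimes2}.$$
By (5.6), its average with $P_1^{\otimes2}$ is $\bar P^{\otimes2}$. Summing the negligible errors over the bands proves item 4.

For later use, define
$$w(u-u')=\frac{p_0}2\sum_{B\ni u,u'}c_B=\frac{(2n-|u-u'|)_+-(4n-|u-u'|)_+}{4n}.$$
This function is bounded, vanishes outside $[-4n,4n]$, and has Lipschitz constant $O(1/n)$.

*Step 4: The case $\mu=\rho$.* In one band, let $\pi$ be the joint law of the marks and the inputs $(e_j,e'_j)$. Let $\nu$ be the law obtained by giving strength zero to all blocks that start in $[-50n,50n]$. Boundedly many such blocks are present, so
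$$\frac{d\pi}{d\nu}=\prod_B\{1+c_Bg_B(e_j)g_B(e_j')\}=1+O_\prec(v), \tag{5.7}$$
with the product over those present. Hence any two σ-fields that are independent under $\nu$ have maximal correlation $O_\prec(v)$ under $\pi$. This applies to:

- the inputs up to time $0$ and the inputs after time $0$;
- all the inputs and the *central marks*, meaning those in $[-40n,40n]$.

Let $f^-$ and $f^+$ be functions of finitely many coordinates of $(A,A')$ at times $\le0$ and $\ge1$, with unit variance. By (5.5), these coordinates are inner products of the inputs with orthonormal vectors. Given all marks, Lemma 5.4 applies with $\chi\prec v$. The expected conditional covariance is therefore $O_\prec(v)$.

The conditional means of $f^-$ and $f^+$ share only central marks. Their covariance thus equals the covariance of their conditional means given the central marks. By the second case above and (F1), this is $O_\prec(v^2)$. We conclude that
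$$\rho(1)\prec v\quad\text{for }(A,A'). \tag{5.8}$$

For $\mu=\rho$ we have $v\asymp n^{-\kappa-\delta}$. Leave $Z$ and $Z'$ independent. Then (5.8), finite dependence and (F1) prove item 1.

*Step 5: Short links.* It remains to treat $\mu=\alpha$, with $\lambda=\kappa(1+\kappa)/(1+2\kappa)$. Put
$$K=n^{\kappa/(1+2\kappa)},\qquad \ell=\lceil n/K\rceil,\qquad \varepsilon=n^{-\delta},\qquad p=\varepsilon/n^2,\qquad\eta=vK/\varepsilon .$$
Then $2M\le\ell$ and $\eta\asymp n^{-\kappa^2/(1+2\kappa)}$.

Select each pair $(a,b)\in\mathbb Z^2$ with $|a-b|\le4n$ independently with probability $p$. Call the selected set $\mathcal H$. It is common to all bands. Keep a selected pair if at most $N$ selected pairs $(a',b')$ have $|a'-a|\le10n$.

Write $I_a=[a,a+\ell)$. For each kept pair and each $j\in\mathcal J$, draw an independent link between $I_a$ and $I_b$ of strength
$$c_{ab}=-w(a-b)/(p\ell^2).$$
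For these links, $|c_{ab}|\sigma^2=O(\eta)$.

Define $z_j(t)$ as the sum of the first components at time $t$ of all these links in band $j$, plus an independent normal variable that brings the variance to $N$. This is possible because at most $N$ links cover $t$. Define $z'_j$ likewise from the second components.

The pair $(Z,Z')$ is stationary, $50n$-dependent and uncorrelated, and its marginal laws are unchanged. A short link affects the observation window with probability $O(\varepsilon)$. Items 2 and 4 therefore still hold. We will show that
$$\alpha(1)\prec v+K^{-2}\qquad\text{for }(Z,Z'), \tag{5.9}$$
$$\alpha(t)\prec v^2K/\varepsilon+v^{3/2}+v/K\qquad\text{for }(X,Y),\quad3\ell\le t\le50n. \tag{5.10}$$

These bounds imply item 1. Indeed, $v+K^{-2}$ is polynomially smaller than $\ell^{-\kappa}\asymp n^{-\lambda}$. With Step 1, (5.8) and (F1), this covers $t<3\ell$. In (5.10), the first term is of order $n^{-\kappa-\delta}$. The other two are polynomially smaller than $n^{-\kappa}$, since
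$$\frac{3\lambda}2>\kappa,\qquad\lambda+\frac\kappa{1+2\kappa}>\kappa .$$

We need two preparations. First, let $\mathcal G$ be the event that at most $N$ selected pairs have $|a|\le100n$. Then $P(\mathcal G^c)=O(n^{-10})$. On $\mathcal G$, all selected pairs with $|a|\le90n$ are kept. Whether any other pair is kept depends only on pairs with $|a|>80n$ on the same side of the origin.

Second, let $f^-$ and $f^+$ be functions, bounded by one, of finitely many past and future coordinates of the process considered. Integrating out $W^\circ$ and its primed copy gives functions $F^\pm$ with the same covariance. Bessel's inequality for Hermite polynomials gives $|\nabla F^\pm|\le1$ and $|\nabla^2F^\pm|\le\sqrt2$ everywhere.

Given $\mathcal H$, put
$$\iota_a^\pm=\sum_jE\big|\mathbf 1_{I_a^+}\Psi_j^*\nabla F^\pm\big|^2,$$
including the gradients with respect to both series. If just one end of a pair affects $F^\pm$, then the link variables at that end are standard normal and independent of the other arguments of $F^\pm$. By (F4), the corresponding $\iota^\pm_a$ bounds the expected variance of $F^\pm$ in those variables. By (5.5), $\sum_a\iota_a^\pm\le2\ell$. Hence
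$$\sum_{|a|,|b|\le100n}p\,(\iota_a^-\iota_b^+)^{1/2}\le Cpn\ell\le C\varepsilon/K. \tag{5.11}$$

*Step 6: Proof of (5.9).* An end at $a$ affects only times in $[a,a+2\ell)$. Call it *left* if this interval lies in the past, *right* if it lies in the future, and *central* otherwise.

With probability $1-O(K^{-2})$, the event $\mathcal G$ holds and no pair has two central ends. The conditional law of the past then depends only on pairs without a right end, because integrating out one end of a link leaves a standard normal vector. Similarly, the conditional law of the future depends only on pairs without a left end. These families are disjoint, so the conditional means of $F^\pm$ have covariance $O(K^{-2})$.

Some end is central with probability $O(\varepsilon/K)$. In that case Lemma 5.4 bounds the conditional covariance by $O_\prec(\eta)$. This contributes $O_\prec(v)$.

Suppose that $\mathcal G$ holds and no end is central. One pair at a time, set to zero the strengths of the links joining a left end $a$ to a right end $b$. By (F1), each change alters $EF^-F^+$ by $O_\prec(\eta(\iota_a^-\iota_b^+)^{1/2})$. It does not alter the law of the past or that of the future.

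After these changes, past and future are independent. To see this, note that the density of the underlying variables, relative to the standard normal law, is a function of the left ends times a function of the right ends. The linear forms giving the past and the left ends are orthogonal to those giving the future and the right ends.

The numbers $\iota^\pm$ depend only on pairs with two left or two right ends. We may therefore average over the remaining pairs using (5.11). This gives $O_\prec(\eta\varepsilon/K)=O_\prec(v)$ and proves (5.9).

*Step 7: Proof of (5.10).* Now no interval $[a,a+2\ell)$ meets both past and future. Split $\mathcal H$ into three independent parts:

- $\mathcal H^0$, the pairs with one end affecting the past and the other affecting the future;
- $\mathcal H^+$, the other pairs affecting the future;
- $\mathcal H^-$, the remaining pairs.

On $\mathcal G$, the conditional law of the argument of $F^\pm$ depends only on $\mathcal H^\pm$. The covariance of the conditional means is therefore $O(n^{-10})$. Until the final averaging, we condition on $\mathcal H$ and assume $\mathcal G$.

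Let $\partial_{j,u}$ be differentiation in the direction $\Psi_j\psi_{j,u}$ of the first series, and let $\partial'_{j,u}$ be the same for the second. For any matrix $L$,
$$\sum_u\langle L\psi_{j,u},\psi_{j,u}\rangle^2\le M^{-1}\sum_u|L\psi_{j,u}|^2\le|L|^2/M.$$
With (5.5), this gives the pointwise bound
$$\sum_{j,u}\big\{(\partial_{j,u}^2F^\pm)^2+(\partial_{j,u}'^2F^\pm)^2\big\}\le C/M. \tag{5.12}$$
Define
$$\Gamma(u,u')=\frac{\tau^2}4\sum_{j\in\mathcal J}\big\{E\partial_{j,u}^2F^-\;E\partial_{j,u'}'^2F^++E\partial_{j,u}^2F^+\;E\partial_{j,u'}'^2F^-\big\}.$$
This depends only on $\mathcal H^\pm$, and it vanishes unless $u$ and $u'$ lie on opposite sides of the origin. By (5.12) and Cauchy–Schwarz,
$$\sum_{|u-u'|\le5n}|\Gamma(u,u')|\le Cv. \tag{5.13}$$

Apply the expansion in (F1) to $\operatorname{Cov}(F^-,F^+)$. There are two kinds of dependent components:

- the past and future of $(e_j,e'_j)$ for $j\in\mathcal J$, with maximal correlation $O_\prec(v)$;
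- the individual short links belonging to $\mathcal H^0$, with maximal correlation $O_\prec(\eta)$.

All other variables split into independent past and future groups. We treat the terms of the expansion in turn.

**(a) Terms involving at least two components.** Those without a short link sum to $O_\prec(v^2)$. Those involving a link of a given pair, with past end $a$ and future end $b$, sum in absolute value to $O_\prec(\eta^2(\iota_a^-\iota_b^+)^{1/2})$. By (5.11), their total has mean $O_\prec(v^2K/\varepsilon)$.

**(b) Single short links.** A link $(x,y)$ contributes
$$c_{ab}\,E[F^-g_{I_a}(x)]\,E[F^+g_{I_b}(y)],$$
or the same expression with $F^-$ and $F^+$ interchanged. By Lemma 5.3 and (5.11), replacing $g$ by $q$ in all these terms causes a mean error $O_\prec(\eta\sqrt v\,\varepsilon/K)=O_\prec(v^{3/2})$.

Gaussian integration by parts gives
$$E[F^\pm q_I(x)]=\frac\tau2\sum_{u\in I}E\partial_{j,u}^2F^\pm, \tag{5.14}$$
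and likewise for $y$. The main terms therefore sum to
$$\sum_{(a,b)\in\mathcal H^0}c_{ab}\sum_{u\in I_a,\,u'\in I_b}\Gamma(u,u'). \tag{5.15}$$

**(c) Single bands of long links.** Let $F_j^\pm$ be the first-order Hoeffding components belonging to $(e_j,e_j')$. They are bounded by two and depend on times $\le0$ and $>M$, respectively. Put $r_j=\|F_j^-\|_2\|F_j^+\|_2$, so that $\sum_jr_j\le1$.

Expand $E_\pi F_j^-F_j^+$ using (5.7). Since $F_j^\pm$ are centered under $\pi$,
$$|E_\nu F_j^\pm|\prec v\|F_j^\pm\|_2. \tag{5.16}$$
The constant term and the products of two or more link factors therefore contribute $O_\prec(v^2r_j)$. The same bound holds for the sum of the linear terms from blocks starting outside $[-25n,25n]$. Indeed, in each such term one of $F_j^\pm$ is $\nu$-independent of all other factors, and (5.16) applies.

For any remaining block $B$, its presence has probability $p_0/2$ and is $\nu$-independent of the inputs. The inputs on $B^+$ are independent standard normal under $\nu$. Replacing $g_B$ by $q_B$ in all these terms costs $O_\prec(v^{3/2}r_j)$ plus a negligible amount.

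No $\psi_{j,u}$ meets both $(-\infty,0]$ and $(M,\infty)$. Conditional on the inputs at those times, the mean of $q_B(e_j)q_B(e_j')$ is thus
$$\{q_B^-(e_j)+q_B^+(e_j)\}\{q_B^-(e_j')+q_B^+(e_j')\},$$
where $q_B^\pm$ is the conditional mean given one side. By (5.16), the two one-sided products contribute $O_\prec(v^2r_j)$ in total. The two mixed products factor, and (5.14) applies to each factor, with band $j$ under $\nu$.

Finally, change $\nu$ back to $\pi$ in these factors. By (5.12),
$$\sum_j\Big(\tau\sum_{u\in B}\partial^2_{j,u}F^\pm\Big)^2\le Cv$$
pointwise, and likewise for $\partial'$. By (5.7), the change therefore costs $O_\prec(v^2)$ in total. We obtain
$$\sum_{j\in\mathcal J}EF_j^-F_j^+=\sum_{u,u'}w(u-u')\Gamma(u,u')+O_\prec(v^{3/2}). \tag{5.17}$$

**(d) Cancellation.** Extend $\Gamma$ and $\iota^\pm$ to $\mathcal G^c$ by computing each side from $\mathcal H^\pm$ alone. All displayed sums are $O(n^3)$, so the event $\mathcal G^c$ contributes $O(n^{-7})$.

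Average (5.15) over $\mathcal H^0$, which is independent of $\Gamma$. The resulting sum may be extended to all pairs $(a,b)$, since its inner sum vanishes for pairs that do not join past and future. By the choice of $c_{ab}$, adding the main term of (5.17) gives
$$\sum_{u,u'}\Gamma(u,u')\Big\{w(u-u')-\frac1{\ell^2}\sum_{a:\,u\in I_a}\ \sum_{b:\,u'\in I_b}w(a-b)\Big\}.$$
The expression in braces is $O(\ell/n)$ and vanishes for $|u-u'|>5n$. By (5.13), the sum is $O(v/K)$. Collecting the errors proves (5.10) and the theorem. ∎

**Proof of Corollary 3.2.** Fix $0<\delta<e-e_\mu$. Let $V_0$ be a pair of independent Gaussian white noises with variance $\sigma_0^2=R_2/2$, and put $n_0=1$. We construct independent null pairs $V_1,V_2,\dots$ and sample sizes $n_1<n_2<\cdots$ inductively.

At stage $i$, scale the processes in Theorem 3.1 by a constant. Choose it so that their Sobolev norms are at most $2^{-i-1}R_2$ and their standard deviations are at most $2^{-i}\sigma_0/\sqrt{2n_{i-1}}$. Add an independent copy of $V_0+\dots+V_{i-1}$ under both priors. This does not increase the distance between the mixtures.

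Take $n_i$ so large that:

- the new component has $\mu(t)\le2^{-i}t^{-\kappa}$;
- the alternatives are separated by at least $n_i^{-e}$;
- the distance between the mixtures is at most $1/i$;
- the power of $\varphi_{n_i}$ over $H_1(n_i^{-e})$ is at least $1-1/i$.

By (F1), all these laws belong to $\mathcal P_\mu$. Hence some null component $V_i$ satisfies $E\varphi_{n_i}\ge1-2/i$ under $V_0+\dots+V_i$.

The sum $\sum_iV_i$ converges in $L^2$. It is stationary, has Gaussian marginal processes with equal spectra, and belongs to $\mathcal P_\mu$ by (F1).

Adding an independent vector $U$ to $N(0,\sigma_0^2\mathrm{Id})$ changes its law by at most $E|U|/\sigma_0$ in total variation. The components after stage $i$ therefore change the law of the first $n_i$ observations by at most $2^{-i}$. Under the infinite sum,
$$E\varphi_{n_i}\ge1-2/i-2^{-i}\longrightarrow1.\qquad∎$$
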